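\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\bias}{bias}

\begin{document}
\title{How Many Trajectories Does One Policy Gradient Step Need in Concave Multi-Objective Reinforcement Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy gradient methods for a concave function of $M$ expected returns draw a fresh batch of trajectories at every step. We determine how large this batch has to be, over all update rules that keep no memory besides the policy. For an increasing analytic objective, exact convergence is possible with $n$ trajectories per step if and only if some polynomial of degree at most $n$ has the same sign as the directional derivative of the objective. For $\alpha$-fairness with integer $\alpha$, the smallest batch is exactly $\alpha(M-1)+1$, although no batch of fixed size gives an unbiased gradient. For other $\alpha$, a finite batch exists only if $M=2$ and $\alpha=p/q$ in lowest terms with $q$ odd, and the smallest is then $p+q$. For general $L$-smooth objectives, the optimal limiting error is $\tilde\Theta(L\min\{M/n,M^2/n^2\})$. Hence $\tilde\Theta(M\sqrt{L/\epsilon})$ trajectories per step are necessary and sufficient for accuracy $\epsilon\le L$, whereas earlier methods use batches of size up to $\epsilon^{-2}$.
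\end{abstract}

\section{Introduction}
In reinforcement learning with one additive reward, a single trajectory gives an unbiased estimate of the policy gradient. A larger batch reduces the noise, but it does not change where the method converges. This is no longer so for the problem
\begin{equation}\label{eq:problem}
\max_\pi f(J_1^\pi,\dots,J_M^\pi),
\end{equation}
where $J_m^\pi$ is the value of policy $\pi$ for the $m$th reward and $f$ is concave. The gradient now involves $\nabla f$ at the unknown value vector. Bai, Agarwal and Aggarwal \cite{bai} studied policy gradient for \eqref{eq:problem} with two applications in mind.

\begin{example}[Wireless scheduling]\label{ex:1}
A channel is shared among $M$ users, and the scheduler maximizes the proportional fairness $\sum_m\log J_m^\pi$ of their rates.
\end{example}
\begin{example}[Queues]\label{ex:2}
One server attends to $M$ queues and maximizes $-\sum_m1/J_m^\pi$, where $J_m^\pi$ is the discounted throughput of queue $m$.
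\end{example}

These are the cases $\alpha=1$ and $\alpha=2$ of the $\alpha$-fair utility $f_\alpha$, defined up to a constant by $\partial_mf_\alpha(x)=x_m^{-\alpha}$. The algorithm of \cite{bai} evaluates $\nabla f$ at an empirical mean, and it controls the resulting bias with a batch that grows with $M$ and $1/\epsilon$. From experiments on Example \ref{ex:2}, its authors conclude that the batch must grow with the number of objectives.

We ask whether this is a feature of one estimator or of the problem. If a step may be \emph{any} function of the current parameter and $n$ fresh trajectories, how large must $n$ be? Bounds on the bias do not answer this question, because an update can be far from the gradient and still stop at the right policy. Our contributions are the following.

\begin{itemize}
\item We characterize the increasing analytic objectives that a fixed batch can optimize exactly. The smallest batch is the least degree of a polynomial in $(x,y)$ with the same sign as $\ip{\nabla f(x)}{y}$ (Theorem \ref{thm:sign}).
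\item We compute this number for every $\alpha$-fair utility (Theorem \ref{thm:fair}). It is $M$ for the utility of Example \ref{ex:1} and $2M-1$ for that of Example \ref{ex:2}. For $\alpha=1/3$ it is $4$ with two users and infinite with three. For $\alpha=1/2$ it is infinite already with two.
\item For smooth concave objectives we find the best limiting error for all $n$ and $M\ge2$, up to a factor of order $\min\{M,\log 2n\}$ (Theorem \ref{thm:smooth}). The rate changes from $1/n$ to $1/n^2$ near $n=M$. The required batch grows linearly in $M$, so the empirical conclusion of \cite{bai} holds in the worst case for every update rule.
\end{itemize}

\section{Related Work}
\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Work & Objective & Largest batch & Lower bound for all rules & Finite-time rate\\ \hline
\cite{bai} & Smooth & $O(M^3/\epsilon^2)$ & No & Yes\\ \hline
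\cite{ganesh} & Smooth & $O(1/\epsilon^2)$ & No & Yes\\ \hline
\cite{ganesh} & Lipschitz Hessian & $\tilde O(1/\epsilon)$ & No & Yes\\ \hline
\textbf{This work} & Smooth & $\tilde\Theta(M/\sqrt\epsilon)$ & Yes & No\\ \hline
\textbf{This work} & $f_\alpha$, $\alpha\in\mathbb N$ & $\alpha(M-1)+1$ at $\epsilon=0$ & Yes & No\\ \hline
\end{tabular}
\caption{Trajectories per policy update for accuracy $\epsilon$. The first row is the batch used in the proof of Theorem 1 of \cite{bai}. The batch in the second row is random and has logarithmic mean. The dependence of \cite{ganesh} on $M$ is omitted.}\label{tab}
\end{table}

Table \ref{tab} lists the closest results. The earlier ones assume a non-degenerate Fisher matrix and a small approximation error, where we use Assumption \ref{ass:global} below.

\textbf{Policy Gradient with Concave Objectives:} Concave utilities of the occupancy measure were treated in \cite{zhang}. For \eqref{eq:problem}, Ganesh and Aggarwal \cite{ganesh} reduced the total number of trajectories from $O(\epsilon^{-4})$ to $\tilde O(\epsilon^{-2})$, using natural gradients and multilevel Monte Carlo. We do not improve this total. The expectation of $f$ at a batch mean is the finite-trials objective of \cite{mutti}. Its $O(1/n)$ bias for smooth $f$ is used in \cite{hu}, and Lemma \ref{lem:mean} adapts that idea through the inexact-oracle inequality of \cite{dgn}. Methods that track the values across steps \cite{wang} or draw unbounded random batches \cite{blanchet} lie outside our model. Our lower bounds say when a device of this kind is needed.

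\textbf{Polynomials and Finite Samples:} The mean of a function of $n$ independent samples is a polynomial of degree at most $n$ in their law \cite{halmos}. This is why polynomial approximation governs the estimation of functionals \cite{jiao}. For binary rewards, Davis and Recht \cite{davis} identify the polynomial objectives that group-based updates ascend. Mohri, Schneider and Zhong \cite{mohri} obtain the optimal weighted bias $\Theta(n^{-2})$ for estimating a logarithmic reward. That is a univariate approximation problem, while we bound the error of the iterates of an arbitrary rule in $M$ dimensions. Closest to our algebraic argument is \cite{casalaina}, which bounds the number of observations needed to elicit a statistic through the degree of its level sets. We also borrow sign representation by polynomials \cite{minsky}, smoothing by a squared band-limited kernel \cite{dkn}, and debiasing in the Fourier domain \cite{zhou}.

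\section{Formulation}
Consider a Markov decision process (MDP) with transition kernel $\mathbb P$, initial distribution $\rho$, reward $r:\mathcal S\times\mathcal A\to[0,1]^M$ and a fixed discount $\gamma\in(0,1)$. Policies $\pi_\theta$ are indexed by a compact box $\Theta\subset\R^d$. We normalize the values and write
\[
J(\theta)=(1-\gamma)\,\E\sum_{t\ge0}\gamma^tr(s_t,a_t),\qquad F(\theta)=f(J(\theta)),\qquad\Delta(\theta)=\max_\Theta F-F(\theta).
\]
The function $f$ is concave and differentiable on $\Omega=(0,1)^M$. Norms are Euclidean, and $c,C$ denote positive absolute constants. A point $\theta$ is \emph{stationary} for a function $\Phi$ if $\ip{\nabla\Phi(\theta)}{\theta'-\theta}\le0$ for all $\theta'\in\Theta$. An \emph{instance} is an MDP and a policy class satisfying the next two assumptions.

\begin{assumption}\label{ass:score}
The score $\nabla_\theta\log\pi_\theta(a|s)$ is bounded and Lipschitz in $\theta$, uniformly in $(s,a)$. Moreover $J(\theta)\in\Omega$ for all $\theta\in\Theta$.
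\end{assumption}
\begin{assumption}\label{ass:global}
For every bounded scalar reward, each stationary point of its value maximizes that value over $\Theta$.
\end{assumption}
\begin{remark}
Assumption \ref{ass:global} says that ordinary policy gradient has no spurious limits; see \cite{agarwal,bhandari} for conditions of this type. For example, it follows from the performance difference lemma for two-action tabular policies $\pi_\theta(1|s)=\theta_s\in[\delta,1-\delta]$ when $\rho$ has full support.
\end{remark}

A \emph{rule with batch $n$} is a possibly randomized map $U(\theta;\tau_1,\dots,\tau_n)\in\R^d$, applied to independent trajectories of $\pi_\theta$ of unlimited length. It may depend on $f$ and on every part of the instance except $\mathbb P$. We require only that on each instance $\sup_\theta\E\|U\|^2<\infty$ and the mean $h(\theta)=\E U$ is continuous. With $\Pi$ the projection onto $\Theta$, the iterates are
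\begin{equation}\label{eq:iter}
\theta^{k+1}=\Pi(\theta^k+\eta_kU_k),\qquad\eta_k>0,\quad\sum_k\eta_k=\infty,\quad\sum_k\eta_k^2<\infty,
\end{equation}
where $U_k$ is the rule evaluated at $\theta^k$ on a fresh batch. The update direction of \cite{bai} has this form, with $n=N_1+N_2$ in their notation. As in that paper, we measure the average suboptimality. Let
\[
\err(U,f)=\sup\ \limsup_{K\to\infty}\frac{\sum_{k<K}\eta_k\E\Delta(\theta^k)}{\sum_{k<K}\eta_k},
\]
where the supremum is over instances, initial points and deterministic step sizes as in \eqref{eq:iter}. We study
\[
\mathcal E_n(f)=\inf_{U\text{ with batch }n}\err(U,f),\qquad n^*(f)=\min\{n:\ \err(U,f)=0\text{ for some $U$ with batch }n\},
\]
with $\min\emptyset=\infty$.

\section{Policy Gradient Methods with a Fixed Batch}
We first describe the rules that attain our bounds and bound their bias. We then give the properties of the iteration \eqref{eq:iter} that the main results need.

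\subsection{Proposed Estimators}
For a trajectory, draw an independent time $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$, and set
\[
R=r(s_T,a_T),\qquad Z=\sum_{t\le T}\nabla_\theta\log\pi_\theta(a_t|s_t).
\]
Then $\E R=J(\theta)$, and $\E\|Z\|^2$ is bounded. Let $(R_j,Z_j)$ come from the $j$th trajectory. For bounded measurable $\varphi$, the likelihood ratio formula gives
\begin{equation}\label{eq:lr}
\nabla_\theta\E\varphi(R_1,\dots,R_n)=\E\Big[\varphi(R_1,\dots,R_n)\sum_jZ_j\Big].
\end{equation}
By Assumption \ref{ass:score}, this gradient is continuous in $\theta$.

\textbf{The polynomial rule.} Let $P(x,y)$ be a polynomial on $\R^M\times\R^M$ of total degree at most $n$. To form the $i$th coordinate of $U$, write each monomial of $P$ as a product of single variables. Replace the $j$th factor by $R_{j,m}$ if it is $x_m$, and by $R_{j,m}Z_{j,i}$ if it is $y_m$. The factors are independent, so $U$ has a bounded second moment and
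\begin{equation}\label{eq:poly}
h_i(\theta)=P\big(J(\theta),\partial_iJ(\theta)\big).
\end{equation}

\textbf{Potential rules.} For bounded measurable $\varphi$, take
\begin{equation}\label{eq:pot}
U=\varphi(R_1,\dots,R_n)\sum_jZ_j.
\end{equation}
The simplest choice is $\varphi_{\rm mean}=f(\frac1n\sum_jR_j)$.

Our second choice estimates a smoothed version of $f$ one frequency at a time. Let $f$ be concave on $\R^M$ with $f(0)=0$ and $\nabla f(0)=0$. (In general, apply the construction to $f$ minus its tangent at $0$, and add $\ip{\nabla f(0)}{R_1}$.) For $n\ge2$ put
\[
\ell=\lfloor n/2\rfloor,\qquad b=\ell/e^2,\qquad\lambda=\min\{M,68\log n\},\qquad\beta=b/\sqrt{M\lambda}.
\]
Let $[u]_b$ be $u$ clipped to $[-b,b]$. For $\xi\in\R^M$ define
\[
\phi(\xi)=\prod_{m=1}^M\sqrt{\frac4{3\beta}}\cos^2\Big(\frac{\pi\xi_m}{2\beta}\Big)\mathbf 1_{|\xi_m|\le\beta},\qquad
g_1(\xi)=\phi(\xi)\sum_{l=0}^{\ell}\frac{\mathrm i^l}{l!}\prod_{j=1}^l[\ip{\xi}{R_j}]_b.
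\]
Define $g_2$ in the same way from $R_{\ell+1},\dots,R_{2\ell}$. With $\mathcal Fg(z)=(2\pi)^{-M/2}\int g(\xi)e^{-\mathrm i\ip{\xi}{z}}d\xi$ and $f^\flat=\max\{f,-LMn^8\}$, where $L$ is the Lipschitz constant of $\nabla f$, set
\[
\varphi_{\rm Fourier}=\operatorname{Re}\int f^\flat(z)\,\mathcal Fg_1(z)\,\overline{\mathcal Fg_2(z)}\,dz.
\]
Plancherel's theorem gives $|\varphi_{\rm Fourier}|\le LMn^8e^{2b}$. The clipping is what yields the right power of $M$: the product $\ip{\xi}{R}$ can be as large as $\beta M$, but for most $\xi$ it is $O(\beta\sqrt M)$.

\begin{algorithm}[ht]
\caption{Policy Gradient with a Fixed Batch}
\begin{algorithmic}[1]
\STATE Choose $\theta^0\in\Theta$ and step sizes as in \eqref{eq:iter}.
\FOR{$k=0,1,\dots$}
\STATE Draw $n$ trajectories from $\pi_{\theta^k}$ and form $(R_j,Z_j)$ for $j=1,\dots,n$.
\STATE Compute $U_k$ by the polynomial rule or by Eq. \eqref{eq:pot}.
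\STATE Set $\theta^{k+1}=\Pi(\theta^k+\eta_kU_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Bounding the Bias of the Potential Rules}
For a law $\nu$ on $[0,1]^M$, let $J_\nu$ be its mean and let $\Phi(\nu)=\int\varphi\,d\nu^{\otimes n}$. We measure bias by the failure of the tangent inequality:
\[
\bias(\varphi)=\sup_{\nu,\nu'}\Big[f(J_{\nu'})-f(J_\nu)-\frac{d}{dt}\Phi\big((1-t)\nu+t\nu'\big)\Big|_{t=0}\Big].
\]
Let $\mathcal C_L$ be the class of concave functions on $\R^M$ with an $L$-Lipschitz gradient. The next two lemmas are proved in Appendix \ref{app:bias}.

\begin{lemma}\label{lem:mean}
If $f\in\mathcal C_L$, then $\bias(\varphi_{\rm mean})\le5LM/(8n)$.
\end{lemma}
\begin{lemma}\label{lem:fourier}
If $f\in\mathcal C_L$ and $\beta\ge1$, then $\bias(\varphi_{\rm Fourier})\le CL\lambda M^2/n^2$.
\end{lemma}

\subsection{Properties of the Iteration}
The lemmas of this subsection are proved in Appendix \ref{app:iter}. The first says that correct signs are enough for convergence. Throughout, $\sign0=0$.

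\begin{lemma}\label{lem:ascent}
Fix an instance. Let $\Psi$ be continuously differentiable on $\Theta$, with $\sign h_i=\sign\partial_i\Psi$ everywhere for all $i$. Then, almost surely,
\[
\limsup_{K\to\infty}\frac{\sum_{k<K}\eta_k\Delta(\theta^k)}{\sum_{k<K}\eta_k}\le\max\{\Delta(\theta):\theta\text{ is stationary for }\Psi\}.
\]
The same bound holds with $\E\Delta(\theta^k)$ in place of $\Delta(\theta^k)$.
\end{lemma}

Our lower bounds use MDPs with a single binary decision. A \emph{family} consists of a finite set $V\subset[0,1]^M$, a point $v_*\in[0,1]^M$, a relatively open convex set $\mathcal K\subset\Omega$, and fully supported laws $\kappa_\mu$ on $V$. These laws are affine in $\mu\in\mathcal K$ and satisfy
\[
(1-\gamma)v_*+\gamma\sum_v\kappa_\mu(v)v=\mu.
\]
Every $x_0\in\Omega$ lies in a family with $\mathcal K$ open. Indeed, take $v_*=x_0$ and let $V$ be the vertices of a small simplex around $x_0$.

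Each pair $\mu_0,\mu_1\in\mathcal K$ defines a \emph{member} of the family. The initial state pays $v_*$. Action $a\in\{0,1\}$ leads with probability $\kappa_{\mu_a}(v)$ to an absorbing state that pays $v$. The policy first plays action $1$ with probability $\theta\in\Theta=[1/4,3/4]$, and acts uniformly afterwards. All values are affine in $\theta$, so each member is an instance. It also has a non-degenerate Fisher information on $\Theta$ and zero approximation error in the sense of \cite{bai}. Members differ only in $\mathbb P$.

For a given $\theta$, we describe a member by $x=J(\theta)=(1-\theta)\mu_0+\theta\mu_1$ and $y=\mu_1-\mu_0$. The function $F$ is concave, and its derivative at $\theta$ is
\[
\Gamma(x,y):=\ip{\nabla f(x)}{y}.
\]
In particular, at an interior $\theta$ we have $\Delta(\theta)>0$ if and only if $\Gamma(x,y)\ne0$.

\begin{lemma}\label{lem:trap}
Fix a member and an interior point $\bar\theta$ with $F'(\bar\theta)\ne0$. Suppose that for some $\Lambda\ge0$ we have $h(\theta)\sign F'(\bar\theta)\le\Lambda|\theta-\bar\theta|$ near $\bar\theta$. Then $\err(U,f)\ge\Delta(\bar\theta)$.
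\end{lemma}

\begin{lemma}\label{lem:poly}
Fix a family and a rule with batch $n$. There are polynomials $P_\theta$ of degree at most $n$, with coefficients bounded in $\theta$, such that $h(\theta)=P_\theta(x,y)$ on every member. If $\err(U,f)\le\epsilon$ and a member has $\Delta(\theta)>\epsilon$ at an interior $\theta$, then
\begin{enumerate}
\item[(i)] $P_\theta(x,y)\Gamma(x,y)\ge0$ for this member;
\item[(ii)] there are $\theta'$ arbitrarily close to $\theta$ for which $P_{\theta'}$ does not vanish on all members.
\end{enumerate}
\end{lemma}

\section{Main Results}
\subsection{Exact Convergence}
The \emph{sign degree} of $f$ is the least total degree of a polynomial $P$ with $\sign P=\sign\Gamma$ on $\Omega\times\R^M$. It is infinite if there is no such polynomial.

\begin{theorem}\label{thm:sign}
Let $f$ be concave and real-analytic on $\Omega$, with $\partial_Mf>0$. Then $n^*(f)$ equals the sign degree of $f$.
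\end{theorem}
\begin{proof}
Given such a $P$, use the polynomial rule. By \eqref{eq:poly} and the chain rule, $\sign h_i=\sign\partial_iF$. A stationary point $\theta$ of $F$ is also stationary for the value of the fixed reward $\ip{\nabla f(J(\theta))}{r}$. Concavity and Assumption \ref{ass:global} then give
\[
F(\theta')-F(\theta)\le\ip{\nabla f(J(\theta))}{J(\theta')-J(\theta)}\le0\qquad\text{for all }\theta'\in\Theta.
\]
So the error is zero by Lemma \ref{lem:ascent}. The converse is proved in Appendix \ref{app:sign}.
\end{proof}

\begin{theorem}\label{thm:fair}
Let $M\ge2$ and $\alpha>0$. If $\alpha$ is rational, write $\alpha=p/q$ in lowest terms. Then
\[
n^*(f_\alpha)=\begin{cases}\alpha(M-1)+1&\text{if $\alpha$ is an integer},\\ p+q&\text{if $M=2$ and $q$ is odd},\\ \infty&\text{otherwise.}\end{cases}
\]
Moreover $\mathcal E_n(f_\alpha)>0$ for every $n<n^*(f_\alpha)$, except possibly when $M\ge3$ and $q\ge3$ is odd.
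\end{theorem}

The proof is in Appendix \ref{app:fair}. The last assertion means that the threshold cannot be lowered by tuning the rule to the target accuracy. The optimal rules come from the polynomials
\begin{equation}\label{eq:N}
\sum_my_m\prod_{l\ne m}x_l^\alpha\qquad\text{and}\qquad y_1^qx_2^p+y_2^qx_1^p.
\end{equation}

\begin{remark}
Here is why a third user matters when $\alpha=1/3$. The mean of an exact rule is a polynomial that vanishes when $\sum_my_mx_m^{-1/3}=0$. It must then vanish for every complex choice of the cube roots. The three cube roots of unity sum to zero. So the mean update is zero whenever three users have identical values, even if one action is better for all of them.
\end{remark}

\begin{remark}
At the minimal batch, the mean update can be exponentially small in $M$. For integer $\alpha$, a larger batch that is still independent of $\epsilon$ avoids this. The device is a capped form of inverse sampling \cite{haldane}. Fix $\delta>0$ and let $n_0=\lceil\delta^{-1}\log(2\alpha M)\rceil$. For each $m\le M$ and $l\le\alpha$, draw $n_0$ new trajectories, and for each toss a coin whose head probability is the $m$th coordinate of $R$. Let $T_{ml}$ be the index of the first head, capped at $n_0$, and let $I_{ml}$ indicate that a head occurs. Then $\E T_{ml}=\E I_{ml}/J_m$. Hence the weights $W_m=\prod_l(T_{ml}\prod_{m'\ne m}I_{m'l})$ satisfy
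\[
\E W_m=a(J)J_m^{-\alpha},\qquad\E W_m^2\le(2/J_m^2)^\alpha,\qquad a(J)=\prod_m\big(1-(1-J_m)^{n_0}\big)^\alpha>0.
\]
With one more trajectory, $U=\ip WRZ$ has mean exactly $a(J)\nabla F$, so its error is zero. If $\min_mJ_m\ge\delta$, then $1/2\le a(J)\le1$.
\end{remark}

\subsection{The Optimal Error for Smooth Objectives}
\begin{theorem}\label{thm:smooth}
For all $M\ge2$ and $n\ge1$,
\[
c\gamma^2L\min\Big\{\frac Mn,\frac{M^2}{n^2}\Big\}\ \le\ \sup_{f\in\mathcal C_L}\mathcal E_n(f)\ \le\ CL\min\Big\{\frac Mn,\ \frac{M^2}{n^2}\min\{M,\log2n\}\Big\}.
\]
\end{theorem}
\begin{proof}
We first show that the rule \eqref{eq:pot} has error at most $\bias(\varphi)$. Let $\nu_\theta$ be the law of $R$, and put $\psi_\nu(v)=\sum_j\E_{\nu^{\otimes n}}[\varphi\mid R_j=v]$. By \eqref{eq:lr},
\[
h(\theta)=\nabla_\theta\Phi(\nu_\theta)=\E[\psi_{\nu_\theta}(R)Z].
\]
Thus a stationary point $\theta$ of $\Phi(\nu_\theta)$ is stationary for the value of the fixed bounded reward $\psi_{\nu_\theta}\circ r$. By Assumption \ref{ass:global}, $\int\psi_{\nu_\theta}\,d(\nu_{\theta'}-\nu_\theta)\le0$ for all $\theta'$. This integral is the derivative in the definition of $\bias(\varphi)$. Hence $\Delta(\theta)\le\bias(\varphi)$, and Lemma \ref{lem:ascent} gives the claim.

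The upper bound now follows from Lemmas \ref{lem:mean} and \ref{lem:fourier}. If $n=1$ or $\beta<1$, the second term of the minimum is at least $cM$, so Lemma \ref{lem:mean} alone suffices. The lower bound is proved in Appendix \ref{app:lower}.
\end{proof}

For fixed $M$ and $\gamma$, the optimal error is therefore $\Theta(L/n^2)$. For $\gamma\ge1/2$ and $\epsilon\le L$, the batch needed for accuracy $\epsilon$ is $\tilde\Theta(M\sqrt{L/\epsilon})$, uniformly in $M$.

\begin{remark}
In \cite{bai,ganesh}, smoothness is imposed only on the cube of values, through a Lipschitz constant $L_f$ for each partial derivative. On a common domain, $L_f\le L\le\sqrt ML_f$. Our batch is thus at most $\tilde O(M^{5/4}\sqrt{L_f/\epsilon})$, compared with $O(M^3L_f^2/\epsilon^2)$ in \cite{bai}.
\end{remark}

\section{Conclusion}
We determined the batch that a memoryless policy gradient step needs: exactly for increasing analytic objectives at zero error, and up to a logarithm for smooth objectives at error $\epsilon$. The results have three limitations. First, they concern the limiting error and give no bound on the number of steps. In particular, the Fourier rule involves $M$-dimensional integrals and its variance may be exponential in $n$, so it establishes the optimal rate without being practical. Second, a factor $\min\{M,\log2n\}$ remains in Theorem \ref{thm:smooth}. Third, for $M\ge3$ and odd $q\ge3$ we exclude an exact rule, but not a sequence of rules with bounded batch and errors tending to zero.

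\appendix
\section{Proofs for the Bias of the Potential Rules}\label{app:bias}
Write $J=J_\nu$, $J'=J_{\nu'}$ and $Q(t)=\Phi((1-t)\nu+t\nu')$. The function $Q$ is a polynomial of degree at most $n$.

\subsection{Proof of Lemma \ref{lem:mean}}
Let $R'\sim\nu'$ be independent of $R_1,\dots,R_n\sim\nu$, and put $X=(J+R_2+\dots+R_n)/n$. Using smoothness for the first term and concavity for the second,
\[
Q'(0)=n\,\E\Big[f\Big(X+\frac{R'-J}n\Big)-f\Big(X+\frac{R_1-J}n\Big)\Big]\ge\E\ip{\nabla f(X)}{J'-J}-\frac{LM}{2n}.
\]
Expanding $f(J')$ and $f(J)$ around $X$ in the same way gives
\[
f(J')-f(J)\le\ip{\nabla f(X)}{J'-J}+\tfrac L2\|X-J\|^2.
\]
Take expectations and use $\E\|X-J\|^2\le M/(4n)$. \qed

\subsection{Proof of Lemma \ref{lem:fourier}}
The tangent at $0$ contributes no bias, so we may assume $-\frac L2\|z\|^2\le f(z)\le0$.

\emph{Smoothing.} Each factor of $\phi$ is even, has unit $L^2$ norm and lies in $H^2(\R)$. Hence $|\mathcal F\phi|^2$ is the density of a symmetric random vector $Y$. Plancherel's theorem, applied to the first two derivatives of a factor, gives
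\[
\E Y_m^2=\frac{\pi^2}{3\beta^2},\qquad\E Y_m^4=\frac{\pi^4}{3\beta^4}.
\]
The function $\tilde f(x)=\E f(x+Y)$ is concave, and
\begin{equation}\label{eq:smoothing}
0\le f-\tilde f\le\frac{\pi^2LM}{6\beta^2}.
\end{equation}
Let $g_J(\xi)=\phi(\xi)e^{\mathrm i\ip\xi J}$. Then $|\mathcal Fg_J|^2$ is the density of $J+Y$. Since $\beta\ge1$, we have $\E\|J+Y\|^4\le CM^2$. Together with $0\le f^\flat-f\le f^2/(LMn^8)$, this gives
\begin{equation}\label{eq:trunc}
\Big|\tilde f(J)-\int f^\flat|\mathcal Fg_J|^2\Big|\le CLMn^{-8}.
\end{equation}

\emph{The value of $\Phi$.} Put $u(\xi)=\E_\nu[\ip\xi R]_b$. The functions $g_1,g_2$ are independent, and both have mean $g_\nu=\phi\sum_{l\le\ell}(\mathrm iu)^l/l!$. Therefore $\Phi(\nu)=\int f^\flat|\mathcal Fg_\nu|^2$. As $|u|\le b$, the Taylor remainder of $e^{\mathrm iu}$ is at most $b^{\ell+1}/(\ell+1)!\le e^{-\ell}$. Let $\xi$ be random with density $\phi^2$. Jensen's inequality gives
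\[
\|g_\nu-g_J\|_{L^2}\le e^{-\ell}+\sup_{v\in[0,1]^M}\big(\E(|\ip\xi v|-b)_+^2\big)^{1/2}.
\]
If $\lambda=M$, then $b=M\beta$ and the last term is zero. Otherwise $\lambda=68\log n$. The coordinates of $\xi$ are independent, centered and bounded by $\beta$. With $\sigma^2=M\beta^2=b^2/\lambda$, Hoeffding's inequality yields
\[
\E(|\ip\xi v|-b)_+^2\le\int_0^\infty4t\,e^{-(b+t)^2/(2\sigma^2)}dt\le4\sigma^2e^{-\lambda/2}\le n^{-32}.
\]
In both cases $\|g_\nu-g_J\|_{L^2}\le Cn^{-16}$. Since $\|g_J\|_{L^2}=1$ and $|f^\flat|\le LMn^8$, Plancherel's theorem and \eqref{eq:trunc} show that
\begin{equation}\label{eq:value}
|\Phi(\nu)-\tilde f(J_\nu)|\le CLMn^{-8}\qquad\text{for every }\nu.
\end{equation}

\emph{The derivative of $\Phi$.} By \eqref{eq:smoothing} and \eqref{eq:value}, $|Q|\le CLM$ on $[0,1]$. Markov's inequality states that $\max_{[0,1]}|Q'|\le2n^2\max_{[0,1]}|Q|$ for polynomials of degree at most $n$. Applying it twice gives $|Q''|\le CLMn^4$. For $t=n^{-6}$, the concavity of $\tilde f$ and \eqref{eq:value} now imply
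\[
\tilde f(J')-\tilde f(J)\le\frac{\tilde f(J+t(J'-J))-\tilde f(J)}t\le\frac{Q(t)-Q(0)}t+\frac{CLM}{n^2}\le Q'(0)+\frac{CLM}{n^2}.
\]
Combine this with \eqref{eq:smoothing} and $\beta^{-2}\le CM\lambda/n^2$. \qed

\section{Proofs for the Properties of the Iteration}\label{app:iter}
\subsection{Proof of Lemma \ref{lem:ascent}}
We give a direct version of the ODE method \cite{kushner}. Fix $\epsilon$ larger than the stated maximum. The compact set $D=\{\Delta\ge\epsilon\}$ contains no stationary point of $\Psi$. Let
\[
G_t(\theta)=t^{-1}\ip{\nabla\Psi(\theta)}{\Pi(\theta+th(\theta))-\theta}.
\]
Since $\Theta$ is a box, each coordinate contributes a nonnegative term that is nonincreasing in $t$. Also $G_1$ is continuous, and positive on $D$. Hence there is $c_0>0$ with $G_t\ge c_0\mathbf 1_D$ for all $t\in(0,1]$.

Consider two projected sequences on an interval with the same start, $z_{k+1}=\Pi(z_k+a_k)$ and $z'_{k+1}=\Pi(z'_k+a'_k)$. They satisfy $z_{k+1}-z'_{k+1}\le(z_k-z'_k+a_k-a'_k)_+$. By induction and symmetry,
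\begin{equation}\label{eq:compare}
|z_k-z'_k|\le\max_{j\le k}\Big|\sum_{j\le l<k}(a_l-a'_l)\Big|.
\end{equation}

Fix $t\le1$. Cut the indices into consecutive blocks, ending each block as soon as its step sizes sum to at least $t$. These sums tend to $t$. The martingale $\sum_k\eta_k(U_k-h(\theta^k))$ is bounded in $L^2$, so it converges almost surely. Below, $o(1)$ tends to zero along the blocks, and $\omega(t)$ denotes deterministic quantities that tend to zero with $t$.

Consider a block starting at $\theta$, and apply \eqref{eq:compare} in each coordinate. The choice $a'_k=0$ shows that the block stays within $O(t)+o(1)$ of $\theta$. The choice $a'_k=\eta_kh(\theta)$ and the uniform continuity of $h$ then show that it ends within $t\omega(t)+o(1)$ of $\Pi(\theta+th(\theta))$. So over the block $\Psi$ increases by at least
\[
t\big(c_0\mathbf 1_D(\theta)-\omega(t)\big)-o(1).
\]
As $\Psi$ is bounded, the blocks that start in $D$ have upper density at most $\omega(t)/c_0$. Since $\Delta$ is bounded and uniformly continuous, the limit superior in the lemma is at most $\epsilon+\omega(t)$. Let $t\to0$, and then let $\epsilon$ decrease to the maximum. The bound in expectation follows from Fatou's lemma. \qed

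\subsection{Proof of Lemma \ref{lem:trap}}
For $\Lambda>0$ this is related to the trapping of urn processes at touchpoints \cite{pemantle}. By symmetry, assume $F'(\bar\theta)>0$. Choose $\delta>0$ so that the hypothesis holds on $[\bar\theta-2\delta,\bar\theta]\subset\Theta$, and start at any $\theta^0\le\bar\theta-\delta$. For step sizes with $\Lambda\eta_k<1$, put
\[
\varepsilon_k=U_k-h(\theta^k),\qquad w_k=\prod_{j<k}(1-\Lambda\eta_j),\qquad S_k=\sum_{j<k}\frac{\eta_j\varepsilon_j}{w_{j+1}},\qquad\mathcal V=\sum_j\frac{\eta_j^2}{w_{j+1}^2}.
\]
By the inequalities of Doob and Chebyshev, with probability $1-O(\mathcal V)$ we have $\sup_k|S_k|<\delta/2$ and $\sup_k|\eta_kU_k|\le\delta$. Work on this event, and let $d_k=\min\{\bar\theta-\theta^k,\delta\}$. As long as $d_k>0$,
\[
d_{k+1}\ge\min\{\delta,\ (1-\Lambda\eta_k)d_k-\eta_k\varepsilon_k\}.
\]
Indeed, $d_{k+1}=\delta$ if $\theta^k<\bar\theta-2\delta$, and otherwise the hypothesis applies. Dividing by $w_{k+1}\le1$ and using induction, we get
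\[
d_k/w_k\ge\delta-\max_{j\le k}(S_k-S_j)>0.
\]
Thus $\theta^k<\bar\theta$ for all $k$, and $\Delta(\theta^k)\ge\Delta(\bar\theta)$ by concavity.

It remains to make $\mathcal V$ arbitrarily small. If $\Lambda=0$, scale down any admissible step sizes. If $\Lambda>0$, take $\eta_k=1/(4\Lambda(k+k_0))$ with $k_0\ge2$. From $1-\frac1{4j}\ge(1-\frac1j)^{1/4}$ we get $w_{k+1}^4\ge(k_0-1)/(k+k_0)$. Hence $\mathcal V\le1/(8\Lambda^2(k_0-1))$, and we let $k_0\to\infty$. \qed

\subsection{Proof of Lemma \ref{lem:poly}}
Condition on the first actions $a_j$ and the absorbing states $v_j$ of the $n$ trajectories. The conditional mean $u_\theta(a,v)$ of $U$ is the same for all members, and
\[
h(\theta)=\sum_{a,v}u_\theta(a,v)\prod_{j=1}^n\pi_\theta(a_j)\kappa_{\mu_{a_j}}(v_j),\qquad\mu_a=x+(a-\theta)y.
\]
This is a polynomial of degree at most $n$ in $(x,y)$. In one fixed member, the probabilities of all outcomes $(a,v)$ are bounded below and $\E|U|$ is bounded above, uniformly in $\theta$. So $u_\theta$ is bounded, and so are the coefficients.

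If (i) fails, then by continuity $h$ has the sign opposite to $F'(\theta)$ near $\theta$. If (ii) fails, then $h$ vanishes near $\theta$. In either case Lemma \ref{lem:trap} with $\Lambda=0$ gives $\err(U,f)\ge\Delta(\theta)>\epsilon$. \qed

\section{Proof of Theorem \ref{thm:sign}}\label{app:sign}
Let $w:\Omega\to\R^M$ be analytic with $w_M>0$. Define $\mathcal H_w=\{(x,y)\in\Omega\times\R^M:\ip{w(x)}y=0\}$, and let $I_w$ be the ideal of real polynomials vanishing on $\mathcal H_w$.

\begin{lemma}\label{lem:ideal}
A polynomial outside $I_w$ is nonzero on a dense open subset of $\mathcal H_w$. If $I_w\ne0$, then $I_w$ is generated by an irreducible polynomial $N$. This polynomial is homogeneous in $y$, and $\partial N/\partial y_M\notin I_w$.
\end{lemma}
\begin{proof}
Solving for $y_M$ shows that $\mathcal H_w$ is an analytic graph over the connected open set $\Omega\times\R^{M-1}$. The identity theorem gives the first claim and shows that $I_w$ is prime. The graph form also shows that every nonzero element of $I_w$ involves $y_M$.

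If $I_w\ne0$, then by primality it contains an irreducible $N$. Suppose $Q\in I_w$ is not a multiple of $N$. By Gauss's lemma, $N$ and $Q$ are coprime as polynomials in $y_M$ over the field of rational functions in the other variables. Some polynomial combination of them is then nonzero and free of $y_M$, which is impossible. So $I_w=(N)$.

The set $\mathcal H_w$ is invariant under scaling of $y$. Hence each $y$-homogeneous part of $N$ lies in $I_w$ and is a constant multiple of $N$. Finally, $\partial N/\partial y_M$ is nonzero and has smaller degree than $N$.
\end{proof}

Write $\mathcal H$ and $I$ for the case $w=\nabla f$. Suppose that a rule with batch $n$ has zero error. Take any $x_0\in\Omega$ and a family with $\mathcal K$ an open neighborhood of $x_0$. By Lemma \ref{lem:poly}(i), $P_\theta\Gamma\ge0$ near $(x_0,0)$ for every interior $\theta$. Since $\Gamma$ changes sign across $\mathcal H$, the polynomial $P_\theta$ vanishes on an open part of $\mathcal H$. Thus $P_\theta\in I$. By Lemma \ref{lem:poly}(ii), some $P_\theta$ is nonzero. So $I=(N)$ with $\deg N\le n$.

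We claim that $N$ has no zero in $\Omega\times\R^M$ outside $\mathcal H$. Suppose $N(x_0,y_0)=0$ and $\Gamma(x_0,y_0)\ne0$. By homogeneity we may take $y_0$ small. Then $J(\theta)=x_0+(\theta-\frac12)y_0$ is a member of the family around $x_0$. On that family $P_\theta=NQ_\theta$. Division by $N$ is a linear map on a finite-dimensional space, so the coefficients of $Q_\theta$ are bounded. Therefore, near $\theta=\frac12$,
\[
|h(\theta)|=|N(J(\theta),y_0)|\,|Q_\theta(J(\theta),y_0)|\le\Lambda|\theta-\tfrac12|
\]
for some $\Lambda$. Lemma \ref{lem:trap} gives a positive error, a contradiction.

The sets $\{\Gamma>0\}$ and $\{\Gamma<0\}$ are the two sides of a graph, so they are connected. By the claim, $N$ has a constant nonzero sign on each. The signs differ, because $\partial N/\partial y_M\ne0$ somewhere on $\mathcal H$. Hence $N$ or $-N$ has the sign of $\Gamma$, and the sign degree is at most $n$. \qed

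\section{Proof of Theorem \ref{thm:fair}}\label{app:fair}
Here $\Gamma=\sum_ma_m$, where $a_m=y_mx_m^{-\alpha}$. A polynomial with the sign of $\Gamma$ is a nonzero element of $I$. We compute the sign degree and apply Theorem \ref{thm:sign}.

\subsection{The Finite Cases}
For integer $\alpha$, the first polynomial in \eqref{eq:N} equals $\Gamma\prod_lx_l^\alpha$, so it has the sign of $\Gamma$. It is a linear form in $y$ whose coefficients have no common factor. Thus it is irreducible and generates $I$. Its degree is $\alpha(M-1)+1$.

For $M=2$ and odd $q$, the second polynomial in \eqref{eq:N} equals $(x_1x_2)^p(a_1^q+a_2^q)$, which has the sign of $a_1+a_2$. Conversely, let $0\ne P\in I$ and substitute $y=(tx_1^\alpha,-tx_2^\alpha)$. The monomial $x_1^{i_1}x_2^{i_2}y_1^{j_1}y_2^{j_2}$ becomes
\[
\pm t^{j_1+j_2}x_1^{i_1+\alpha j_1}x_2^{i_2+\alpha j_2}.
\]
Such functions with distinct exponents are linearly independent, so two monomials of $P$ must give the same exponents. Their vectors $(i_1,i_2,j_1,j_2)$ differ by a nonzero integer multiple of $(-p,p,q,-q)$. One of them therefore has $i_2\ge p$ and $j_1\ge q$. Hence $\deg P\ge p+q$.

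\subsection{The Infinite Cases}
Let $P\in I$. Substitute $x_m=e^{z_m}$ and $y_m=t_me^{\alpha z_m}$, where $\sum_mt_m=0$. The result is an entire function of $z$ and $t_1,\dots,t_{M-1}$. It vanishes on a real open set, so it vanishes identically. Shifting each $z_m$ by a multiple of $2\pi\mathrm i$, we find that for $x\in\Omega$ and $y\in\mathbb C^M$,
\begin{equation}\label{eq:conj}
\sum_m\zeta_ma_m=0\ \text{ for some }\ \zeta_1,\dots,\zeta_M\in e^{2\pi\mathrm i\alpha\mathbb Z}\quad\Longrightarrow\quad P(x,y)=0.
\end{equation}
If $\alpha$ is irrational, then $P(x,\cdot)$ vanishes on infinitely many hyperplanes for every $x$. So $I=0$.

If $\alpha=p/q$, the $\zeta_m$ range over all $q$th roots of unity. For even $q$, take $\zeta_1=-1$ and $a_1=M-1$, with $\zeta_m=a_m=1$ for $m\ge2$. For odd $q\ge3$ and $M\ge3$, choose a root $\zeta$ with negative real part. Take $\zeta_1=\zeta$, $\zeta_2=\bar\zeta$ and $a_1=a_2=1$, with $\zeta_m=1$ and $a_m=-2\operatorname{Re}\zeta/(M-2)$ for $m\ge3$. In both cases \eqref{eq:conj} forces $P$ to vanish at a real point where $\Gamma>0$. So the sign degree is infinite.

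\subsection{Rules Tuned to the Accuracy}
Suppose $\mathcal E_n(f_\alpha)=0$, and take rules with batch $n$ whose errors tend to zero. Fix a family with $\mathcal K$ an open neighborhood of some $x_0$. For large $j$, Lemma \ref{lem:poly}(ii) gives points $\theta_j\to\frac12$ at which the polynomial of the $j$th rule is nonzero. Scale these polynomials by positive constants to have unit norm, and pass to a subsequential limit $P\ne0$.

Let $(x,y)$ be near $(x_0,0)$ with $\Gamma(x,y)\ne0$. For large $j$, the member described by $(x,y)$ at $\theta_j$ has
\[
\Delta(\theta_j)\ge\max_{|t|\le1/8}f_\alpha(x+ty)-f_\alpha(x)>0.
\]
This bound does not depend on $j$, so Lemma \ref{lem:poly}(i) gives $P\Gamma\ge0$ near $(x_0,0)$. Thus $0\ne P\in I$ and $\deg P\le n$. In the finite cases this forces $n\ge n^*(f_\alpha)$, and for irrational $\alpha$ it is impossible.

Finally let $q$ be even. Write $I=(N)$ and $P=N^lQ$ with $N\nmid Q$. By \eqref{eq:conj}, $N$ also vanishes on $\mathcal H'=\{-a_1+a_2+\dots+a_M=0\}$. Being irreducible, it generates the ideal of $\mathcal H'$, by Lemma \ref{lem:ideal}. So both $\mathcal H$ and $\mathcal H'$ contain points near $(x_0,0)$ at which $y_1Q\,\partial N/\partial y_M\ne0$. At such a point, $P$ changes sign if and only if $l$ is odd. The inequality $P\Gamma\ge0$ requires a change of sign at the point of $\mathcal H$. It forbids one at the point of $\mathcal H'$, where $\Gamma=2a_1\ne0$. This is a contradiction. \qed

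\section{Proof of the Lower Bound in Theorem \ref{thm:smooth}}\label{app:lower}
\subsection{A Family of Large Volume}
Let $M'$ be the largest power of two not exceeding $M$, and put $D=\min\{n,M'-1\}$. Take columns $H_0,\dots,H_D$ of a Hadamard matrix of order $M'$, padded with zeros to length $M$. The vectors $e_j=H_j/\sqrt{M'}$ are orthonormal.

Let $v_*=(\frac12,\dots,\frac12)$ and $V=\{v_*\pm H_j/2:0\le j\le D\}$. For $u\in(-1,1)^{D+1}$, give $v_*\pm H_0/2$ probability $(1\pm u_0)/4$. For $j\ge1$, give $v_*\pm H_j/2$ probability $(1\pm u_j)/(4D)$. This defines a family with
\[
\mathcal K=\Big\{v_*+\sum_{j=0}^Dz_je_j:\ |z_0|<A,\ \ |z_j|<A/D\text{ for }j\ge1\Big\},\qquad A=\frac{\gamma\sqrt{M'}}4.
\]

\subsection{A Sign Pattern That No Polynomial Realizes}
Put $\varrho=A\sqrt D/(23n)<A$. Choose a maximal $2\varrho$-separated set $\{x_i\}$ in the slice $z_0=0$ of $\mathcal K$. The balls of radius $2\varrho$ around its points cover the slice, and the unit ball of $\R^D$ has volume at most $(2\pi e/D)^{D/2}$. So the number of points is at least
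\[
\Big(\frac{A}{D\varrho}\Big)^D\Big(\frac D{2\pi e}\Big)^{D/2}=\Big(\frac{23n}{D\sqrt{2\pi e}}\Big)^D>\Big(\frac{2en}D\Big)^D\ge\binom{n+D}D.
\]
The right side is the dimension of the space of polynomials of degree at most $n$ on the slice. Hence there are $c_i$, not all zero, with $\sum_ic_iQ(x_i)=0$ for every such polynomial $Q$. Choose $\sigma_i\in\{\pm1\}$ with $\sigma_ic_i\ge0$. Then no $Q$ of degree at most $n$ satisfies $\sigma_iQ(x_i)>0$ for all $i$.

\subsection{The Hard Objective}
Let $\chi(v)=\ip v{e_0}(1-\|v\|^2)_+^2$. This function is continuously differentiable, and inside the unit ball its Hessian has norm at most $12\|v\|(1-\|v\|^2)+8\|v\|^3\le8$. Define
\[
f(x)=-\frac L4\|x-v_*\|^2+\frac{L\varrho^2}{16}\sum_i\sigma_i\,\chi\Big(\frac{x-x_i}\varrho\Big).
\]
The supports of the bumps have disjoint interiors, so the second term has an $L/2$-Lipschitz gradient. Thus $f\in\mathcal C_L$. For $|t|\le1$,
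\[
f(x_i+t\varrho e_0)-f(x_i)=L\varrho^2\Big(-\frac{t^2}4+\frac{\sigma_it(1-t^2)^2}{16}\Big).
\]
At $t=\sigma_i/8$ this exceeds $\epsilon:=L\varrho^2/300$. So for every $\theta\in(3/8,5/8)$, the member with $(x,y)=(x_i,\varrho e_0)$ satisfies
\begin{equation}\label{eq:strict}
\Delta(\theta)>\epsilon\qquad\text{and}\qquad\sigma_i\Gamma(x,y)>0.
\end{equation}

Suppose that a rule with batch $n$ has $\err(U,f)\le\epsilon$. By Lemma \ref{lem:poly}(ii), there is such a $\theta$ for which $P_\theta$ does not vanish on all members. We can therefore choose $x'$ arbitrarily near $0$ and $y$ arbitrarily near $\varrho e_0$, both in the span of the $e_j$, with $P_\theta(x_i+x',y)\ne0$ for all $i$. The strict inequalities \eqref{eq:strict} persist for the members $(x_i+x',y)$. Lemma \ref{lem:poly}(i) then gives $\sigma_iP_\theta(x_i+x',y)>0$ for all $i$, contradicting the choice of the signs.

Hence $\mathcal E_n(f)\ge L\varrho^2/300\ge c\gamma^2LM'D/n^2$. Since $M'>M/2$ and $D\ge\min\{n,M/3\}$, the lower bound follows. \qed

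\end{document}
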